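\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Prescribed Performance Control of Large Solid Formations:\\ A Sharp $1/\log n$ Width for Edge-Dependent Distance Funnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prescribed performance control keeps the inter-agent distance errors of a formation inside shrinking bounds, called a funnel. The available guarantees for undirected rigid formations require a minimally rigid graph and a sufficiently narrow initial funnel, and do not say how the admissible width depends on the number $n$ of agents. We determine this dependence for solid formations. In such a formation, single-integrator agents fill a convex region of bounded aspect ratio in $\R^m$, $m\ge2$, with roughly uniform density, and all pairs within a fixed, sufficiently large radius are neighbors. The error bounds may vary between edges by a fixed factor $\kappa$. If the initial width is at most $c/\ln n$, then the decentralized law of Mehdifar et al., with comparable gains, enforces the funnel from every initial condition in it and against every bounded disturbance, although the graph is redundantly rigid. This order is optimal once $\kappa$ and $n$ exceed certain constants. Every solid formation then has a funnel of width at most $C/\ln n$ with an open set of initial conditions from which no motion at all, centralized or not, can follow the shrinking bounds. The obstruction is a jammed configuration that is infinitesimally rigid and has nearly the correct shape.
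\end{abstract}

\section{Introduction}

In distance-based formation control, agents reach a desired shape by regulating their distances to their neighbors. They need neither global positions nor a common orientation \cite{oh}. Gradient laws stabilize infinitesimally rigid formations locally \cite{krick}, and they do so at an exponential rate \cite{sun}. They do not let the designer specify the transient, and a disturbance can carry the agents out of the region in which the analysis applies.

Prescribed performance control (PPC) \cite{ppc}, like funnel control \cite{funnel}, addresses this by confining each error between time-varying bounds. Mehdifar, Bechlioulis, Hashemzadeh and Baradarannia \cite{source} brought PPC to rigid formations. Their decentralized law tolerates bounded disturbances of unknown size, and it keeps neighbors connected and free of collisions. Schaa et al.\ \cite{schaa} have since treated higher-order nonlinear agents on trees and on minimally rigid graphs. For acyclic triangulated directed graphs in the plane, almost global results hold when angles and distance ratios are controlled instead of distances \cite{bipolar}.

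For undirected rigid formations, the proofs in \cite{source,schaa} rest on the positive definiteness of $RR^T$, where $R$ is the rigidity matrix. This has two costs. First, the graph must be minimally rigid, whereas the proximity graph of a dense swarm has many redundant edges. Second, the funnel must be narrow, to a degree that is not quantified. Lemma~6 of \cite{source} asks that the \emph{sum} of the initial bounds over all edges be below an unspecified small constant. The initial width is the set of errors that the method can tolerate, so its dependence on $n$ decides whether PPC is meaningful for large teams.

Quantitative rigidity has been studied for other purposes. Holmes-Cerfon, Theran and Gortler \cite{almost} compute radii that confine a given framework, and \cite{jm,acv} bound the effect of distance errors on network localization. In elasticity, John \cite{john61} and Friesecke, James and M\"uller \cite{fjm} showed that a deformation of small strain is close to a rigid motion, and John \cite{john72} deduced the uniqueness of small-strain equilibria under prescribed boundary displacements. A shrinking funnel raises a further question. The formation must be able to reduce all of its worst edge errors \emph{simultaneously}, and with redundant edges this may be impossible even when the shape is almost right.

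This paper answers that question for formations that fill a convex region and have a fixed, sufficiently large sensing radius (Definition~\ref{def:solid}). As in \cite{source}, each edge has its own bounds. We let them differ by at most a factor $\kappa$. The contributions are the following.
\begin{itemize}
\item The law of \cite{source}, with gains within a fixed ratio, works without modification on these redundantly rigid graphs when the bound on \emph{each} edge is at most $c/\ln n$ (Theorem~\ref{th:main}). The only condition on the initial configuration is that it lie in the funnel.
\item If $\kappa$ and $n$ exceed certain constants, no controller improves this order, for any formation in the class (Theorem~\ref{th:lock}). For some funnel of width $O(1/\ln n)$ there are initial conditions from which the bounds cannot be followed, even with centralized, unbounded inputs and no disturbance.
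\item The reason is a jamming effect that accumulates over all length scales of the formation. It occurs at widths for which the two hazards considered in \cite{source}, loss of infinitesimal rigidity and incorrect shapes, are both absent (Remark~\ref{rem:hazards}).
\end{itemize}
Several tools are borrowed. Lemma~\ref{lem:fits} is a discrete form of the estimates in \cite{john61,fjm}. The lengthening of a curve by successive corrugations goes back to Nash and Kuiper \cite{nash,kuiper}, and the locking of a stressed framework to Roth and Whiteley \cite{rw}. The new ingredients are the velocity field of Lemma~\ref{lem:field} and the jammed configuration of Section~\ref{sec:limit}.

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:analysis} analyzes the controller. Section~\ref{sec:limit} proves the matching limitation, and Section~\ref{sec:concl} concludes.

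\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the maximum norm. $B(x,s)$ is the closed ball with center $x$ and radius $s$, and $\nabla f$ is the Jacobian of $f$. For any stacked vector $y=\mathrm{col}(y_i)\in\R^{mn}$ we write $y_{ij}=y_i-y_j$. An isometry of $\R^m$ is denoted by $\gamma$, and its orthogonal linear part by $Q$ with the same subscripts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Frameworks and Self-Stresses}

A framework is a graph with edge set $\E$, together with a configuration $q\in\R^{mn}$. Its rigidity matrix $R(q)$ is defined by
\[
(R(q)v)_{ij}=q_{ij}^Tv_{ij},\qquad (i,j)\in\E .
\]
The framework is \emph{infinitesimally rigid} if $\ker R(q)$ contains only the velocity fields of rigid motions. We use two standard facts. A complete graph on points that affinely span $\R^m$ is infinitesimally rigid. So is the union of two infinitesimally rigid frameworks that share $m+1$ affinely independent points. A \emph{self-stress} is a vector $\omega\in\R^{\E}$ with $R(q)^T\omega=0$. Equivalently, $q$ is a critical point of $y\mapsto\sum_{\E}\omega_{ij}\|y_{ij}\|^2$.

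\subsection{Technical Lemmas}

The first lemma combines the rigidity estimate \cite[Theorem 3.1]{fjm} on a ball with the Poincar\'e inequality and scaling.

\begin{lemma}[\cite{fjm}]\label{lem:fjm}
Let $m\ge2$. There is a constant $C$, depending only on $m$, such that for every ball $B\subset\R^m$ of radius $s$ and every Lipschitz map $f:B\to\R^m$, some isometry $\gamma_B$ satisfies
\[
\int_B\|f-\gamma_B\|^2\le Cs^2\int_B\dist^2(\nabla f,SO(m)).
\]
\end{lemma}

We call $m+1$ points a \emph{fat simplex} if their convex hull contains a ball of radius one.

\begin{lemma}\label{lem:simplex}
(a) Suppose that every point of $B(x,m(h+1))$ is within distance $h$ of a finite set $X$. Then $X\cap B(x,m(h+1)+h)$ contains $m+1$ points whose convex hull contains $B(x,1)$.

(b) Let the finite set $\{p_i\}$ have diameter at most $r$ and contain a fat simplex. If $|\,\|q_{ij}\|^2-\|p_{ij}\|^2|\le e\le1$ for all pairs, then some isometry $\gamma$ satisfies $\|q_i-\gamma(p_i)\|\le Ce$ for all $i$, where $C$ depends only on $m$ and $r$.
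\end{lemma}

\begin{proof}
(a) A regular simplex inscribed in $B(x,m(h+1))$ has inradius $h+1$. Moving each vertex to a nearest point of $X$ lowers the support function of the simplex by at most $h$.

(b) Let $p_0,\dots,p_m$ be the fat simplex, and let $A$ be the linear map with $Ap_{k0}=q_{k0}$ for $k=1,\dots,m$. By polarization, $q_{i0}^Tq_{j0}=p_{i0}^Tp_{j0}+O(e)$ for all $i,j$. The basis $p_{10},\dots,p_{m0}$ is uniformly well conditioned. Hence $A^TA=I+O(e)$, and $A^Tq_{i0}=p_{i0}+O(e)$ for every $i$. The polar decomposition gives $A=Q+O(e)$ with $Q$ orthogonal, so $q_{i0}=Qp_{i0}+O(e)$.
\end{proof}

\section{Problem Statement}\label{sec:problem}

Consider $n$ agents in $\R^m$, $m\ge2$, with dynamics
\begin{equation}\label{eq:dyn}
\dot q_i=u_i+\delta_i(t),\qquad i=1,\dots,n,
\end{equation}
where the disturbance $\delta=\mathrm{col}(\delta_i)$ is unknown, bounded and piecewise continuous. The desired shape is that of a configuration $p$, and $d_{ij}=\|p_{ij}\|$.

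\begin{definition}\label{def:solid}
Let $\Lambda\ge1$. The target $p$ is \emph{$\Lambda$-solid} if, after a translation, there are a number $L\ge2m$ and a compact convex set $\Omega$ containing all the $p_i$ such that
\begin{itemize}
\item[(i)] $B(0,L)\subset\Omega\subset B(0,\Lambda L)$;
\item[(ii)] every point of $\Omega$ is within distance $1$ of some $p_i$;
\item[(iii)] $d_{ij}\ge1/\Lambda$ for all $i\ne j$.
\end{itemize}
Its sensing graph with radius $r$ has the edge set $\E=\{(i,j):0<d_{ij}\le r\}$, where pairs are unordered.
\end{definition}

Suitably scaled lattices in a box or a ball are examples, but neither periodicity nor genericity is assumed. Throughout, $p$ is $\Lambda$-solid and $r\ge r_0$. Here $r_0=r_0(m,\Lambda)$ is the larger of $4m(\Lambda+1)+4$ and a number, depending only on $m$, that is fixed in the proof of Lemma~\ref{lem:jam}. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $m,\Lambda,r$, and $C_A$ may also depend on $A$. Volume comparison shows that $L^m\le n\le CL^m$ and that each agent has at most $C$ neighbors.

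\textit{\textbf{Performance Bounds:}} The squared distance errors are
\[
\eta_{ij}(q)=\|q_{ij}\|^2-d_{ij}^2,\qquad (i,j)\in\E,
\]
and $\eta=\mathrm{col}(\eta_{ij})$. A \emph{$\kappa$-balanced profile} is a choice of numbers $\underline b_{ij},\overline b_{ij}\in[1/\kappa,1]$, $(i,j)\in\E$. It defines the funnel of width $\rho$,
\[
\F(\rho)=\{q:\ -\underline b_{ij}\rho<\eta_{ij}(q)<\overline b_{ij}\rho\ \text{ for all }(i,j)\in\E\}.
\]
A \emph{performance function} is a nonincreasing $C^1$ function $\rho(t)$, $t\ge0$, with bounded derivative and a limit $\rho_\infty>0$. Its decay may be arbitrarily fast, and $\rho_\infty$ may be arbitrarily small.

\textit{\textbf{Control Objective:}} Given $q(0)\in\F(\rho(0))$, ensure that
\begin{equation}\label{eq:goal}
q(t)\in\F(\rho(t))\qquad\text{for all }t\ge0 .
\end{equation}
We ask how large $\rho(0)$ can be.

\begin{definition}\label{def:crit}
The \emph{critical width} $\rho^*(p,\kappa)$ is the supremum of the numbers $\rho_0$ with the following property. For every $\kappa$-balanced profile, every performance function with $\rho(0)\le\rho_0$ and every $q(0)\in\F(\rho(0))$, some continuous motion starting at $q(0)$ satisfies \eqref{eq:goal}.
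\end{definition}

This definition places no limit on information or actuation. It is therefore a benchmark for all controllers.

\section{Controller and Stability Analysis}\label{sec:analysis}

We use the control law of \cite{source}. With $\widehat\eta_{ij}=\eta_{ij}/\rho(t)$, let
\begin{equation}\label{eq:sigma}
\sigma_{ij}=\frac12\ln\frac{1+\widehat\eta_{ij}/\underline b_{ij}}{1-\widehat\eta_{ij}/\overline b_{ij}},\qquad
\xi_{ij}=\frac1\rho\left[\frac1{\underline b_{ij}+\widehat\eta_{ij}}+\frac1{\overline b_{ij}-\widehat\eta_{ij}}\right],\qquad
g_{ij}=k_{ij}\xi_{ij}\sigma_{ij},
\end{equation}
where $k_{ij}>0$ are gains. With $g=\mathrm{col}(g_{ij})$, the law is
\begin{equation}\label{eq:u}
u=-R(q)^Tg,\qquad\text{that is,}\qquad u_i=-\sum_{j:(i,j)\in\E}g_{ij}\,q_{ij}.
\end{equation}
Each agent can evaluate it from relative positions measured in its own frame.

On a redundant graph $R^T$ has a kernel, so large barrier terms $g_{ij}$ might cancel in \eqref{eq:u}. We exclude this by constructing a velocity field along which every error changes almost in proportion to itself. The field is used only in the analysis.

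\subsection{Rigid Approximation at All Scales}

Fix a configuration $q$. Say that an edge $(j,k)$ \emph{meets} a set if $p_j$ or $p_k$ lies in it. We measure the error around agent $i$ by
\[
M_i^2=\sup_{s\ge1}\ s^{-m}\sum_{(j,k)\text{ meets }B(p_i,s)}\eta_{jk}^2 .
\]
Then $M_j\le CM_i$ for $(i,j)\in\E$, and
\begin{equation}\label{eq:max}
M_i\le C\|\eta\|_\infty,\qquad \sum_iM_i^4\le C\sum_{\E}\eta_{jk}^4 .
\end{equation}
For the second bound, let $\phi=\sum_\E\eta_{jk}^2(\mathbf 1_{B(p_j,1)}+\mathbf 1_{B(p_k,1)})$. On $B(p_i,1)$ the Hardy--Littlewood maximal function of $\phi$ is at least $M_i^2/C$. These balls have bounded overlap, and the maximal operator is bounded on $L^2(\R^m)$ \cite[Chapter I]{stein}.

For $k\ge0$ and $a\in\mathbb Z^m$, define the tent functions
\[
\chi_{k,a}(x)=\prod_{\nu=1}^m\max\{0,\,1-|2^{-k}x_\nu-a_\nu|\}.
\]
For each $k$ they sum to one, at most $2^m$ of them are nonzero at any point, and they are $C2^{-k}$-Lipschitz. We keep only those that are nonzero somewhere on $\Omega$, and we choose a point $x_{k,a}\in\Omega$ in the support of each.

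\begin{lemma}\label{lem:fits}
There is $\varepsilon_0=\varepsilon_0(m,\Lambda,r)\in(0,1]$ with the following property. If $\|\eta\|_\infty\le\varepsilon_0$, then there are isometries $\gamma_{x,s}$, for $x\in\Omega$ and $1\le s\le L$, such that $\gamma_{x,L}$ does not depend on $x$ and
\begin{equation}\label{eq:fits}
\|q_i-\gamma_{x,s}(p_i)\|\le C_A\,sM_i,\qquad \|Q_{x,s}-Q_{x',s'}\|\le C_AM_i
\end{equation}
whenever $A\ge1$, $x,x'\in\Omega\cap B(p_i,As)$ and $s\le s'\le\min\{2s,L\}$. In particular,
\begin{equation}\label{eq:allpairs}
\big|\,\|q_{ij}\|-d_{ij}\big|\le C\|\eta\|_\infty\,d_{ij}\qquad\text{for all pairs }i,j .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\Omega$ and $s\le L$, let $B_{x,s}=B((1-s/L)x,s)$. By convexity,
\[
B_{x,s}\subset\Omega\cap B(x,(\Lambda+1)s).
\]
Let $e_A(x)$ be the largest $|\eta_{jk}|$ over the edges that meet $B(x,A)$. Note that $e_A(p_i)\le C_AM_i$.

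\emph{Step 1: the unit scale.} Lemma~\ref{lem:simplex}(a), applied in $B_{x,2m}$ with $h=1$, gives a fat simplex of target points within distance $2m(\Lambda+1)+1\le r/2-1$ of $x$. The agents with targets in $B(x,r/2)$ are pairwise adjacent. By Lemma~\ref{lem:simplex}(b), an isometry $\gamma_x$ fits all of them with error at most $Ce_{r/2}(x)$.

If $\|x-x'\|\le1$, then both $\gamma_x$ and $\gamma_{x'}$ fit the simplex attached to $x$, and an affine map is controlled by its values on a fat simplex. Chaining this comparison along segments of $\Omega$ gives
\begin{equation}\label{eq:unit}
\|Q_x-Q_{x'}\|+\|\gamma_x(x)-\gamma_{x'}(x)\|\le C_A\,e_{A+r}(x)\qquad\text{if }\|x-x'\|\le A .
\end{equation}
For small $\varepsilon_0$, it follows that $\det Q_x$ is locally constant, and hence constant on $\Omega$. After reflecting $q$ if necessary, we may assume that $Q_x\in SO(m)$ for all $x$.

\emph{Step 2: interpolation.} Define $f=\sum_a\chi_{0,a}\gamma_{x_{0,a}}$ on $\Omega$. For fixed $x$ we have $f-\gamma_x=\sum_a\chi_{0,a}(\gamma_{x_{0,a}}-\gamma_x)$. By \eqref{eq:unit},
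\begin{equation}\label{eq:f}
\|f(x)-\gamma_x(x)\|+\|\nabla f(x)-Q_x\|\le C\,e_{r+2\sqrt m}(x)
\end{equation}
for almost every $x\in\Omega$. Bound the square of the right side by the sum of the squared errors involved, and integrate. For $s\ge1$ this gives
\begin{equation}\label{eq:int}
\int_{\Omega\cap B(p_i,As)}\dist^2(\nabla f,SO(m))\le C_A\,s^mM_i^2 .
\end{equation}

\emph{Step 3: all scales.} For each ball $B\subset\Omega$, take $\gamma_B$ from Lemma~\ref{lem:fjm}, and set $\gamma_{x,s}=\gamma_{B_{x,s}}$. Since $B_{x,L}=B(0,L)$, the isometry $\gamma_{x,L}$ does not depend on $x$.

Let $B,B'\subset\Omega\cap B(p_i,As)$ be balls of radii at least $s\ge1$. Interpolating centers and radii linearly, we join them by a chain of at most $C_A$ balls in their convex hull, such that consecutive balls share a ball of radius $s/2$. On the shared ball, both isometries are within $C_AsM_i$ of $f$ in root mean square, by Lemma~\ref{lem:fjm} and \eqref{eq:int}. Their difference is affine, so its linear part is at most $C_AM_i$ and its value at $p_i$ is at most $C_AsM_i$. Summing along the chain,
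\begin{equation}\label{eq:compare}
\|Q_B-Q_{B'}\|+s^{-1}\|\gamma_B(p_i)-\gamma_{B'}(p_i)\|\le C_AM_i .
\end{equation}
This proves the second bound in \eqref{eq:fits}.

By \eqref{eq:unit} and \eqref{eq:f}, the map $f$ is within $CM_i$ of $\gamma_{p_i}$ on $B_{p_i,1}$. Hence $\|q_i-\gamma_{p_i,1}(p_i)\|\le CM_i$. Now apply \eqref{eq:compare} to consecutive balls in the list
\[
B_{p_i,1},\ B_{p_i,2},\ B_{p_i,4},\ \dots,\ B_{p_i,s},\ B_{x,s}.
\]
The errors form a geometric series, and their sum gives the first bound in \eqref{eq:fits}.

Finally, apply that bound to both $i$ and $j$, with $x=p_i$ and $s=\min\{L,\max\{1,d_{ij}\}\}$. Since $d_{ij}\le2\Lambda s$ and $s\le\Lambda d_{ij}$, we obtain \eqref{eq:allpairs}.
\end{proof}

\subsection{A Velocity Field That Scales All Errors}

The obvious candidate is $v_i=q_i-\gamma(p_i)$ for a single isometry $\gamma$. It gives
\begin{equation}\label{eq:naive}
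q_{ij}^T(q_{ij}-Qp_{ij})=\tfrac12\eta_{ij}+\tfrac12\|q_{ij}-Qp_{ij}\|^2 .
\end{equation}
The last term is the difficulty. The local orientation may differ from $Q$ by about $\|\eta\|_\infty\ln n$, and this difference enters squared. The next lemma corrects the rotation one scale at a time, so that only the squares of the increments remain.

\begin{lemma}\label{lem:field}
Let $N=\lceil\log_2L\rceil$. If $\|\eta\|_\infty\le\varepsilon_0$, then there is $v\in\R^{mn}$ with $\|v_i\|\le CL$ for all $i$ and
\begin{equation}\label{eq:field}
R(q)v=\tfrac12\eta+\epsilon,\qquad
\|\epsilon\|_\infty\le CN\|\eta\|_\infty^2,\qquad
\|\epsilon\|\le CN\|\eta\|_\infty\|\eta\| .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le k\le N$, let $\gamma_{k,a}$ be the isometry of Lemma~\ref{lem:fits} with $x=x_{k,a}$ and $s=\min\{2^k,L\}$. At level $N$ they all equal one isometry $\gamma$. For $k<N$, put
\[
w_{kab}=\chi_{k,a}\,\chi_{k+1,b},\qquad U_{kab}=Q_{k+1,b}Q_{k,a}^T,\qquad W_{kab}=\tfrac12(U_{kab}^T-U_{kab}),
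\]
and define
\begin{equation}\label{eq:v}
v_i=q_i-\gamma(p_i)+\sum_{k=0}^{N-1}\sum_{a,b}w_{kab}(p_i)\,W_{kab}\big(q_i-\gamma_{k,a}(p_i)\big).
\end{equation}

Fix $(i,j)\in\E$. At each level, only boundedly many weights $w_{kab}$ are nonzero at $p_i$ or at $p_j$. For these indices, \eqref{eq:fits} with $A=4\sqrt m+r$ gives
\begin{equation}\label{eq:terms}
\|I-U_{kab}\|+\|W_{kab}\|\le CM_i,\qquad
\|q_i-\gamma_{k,a}(p_i)\|+\|q_j-\gamma_{k,a}(p_j)\|\le C2^kM_i .
\end{equation}
Also $\|q_i-\gamma(p_i)\|\le CLM_i$ and $M_i\le C$, so $\|v_i\|\le CL$.

In the formula for $v_j$, replace each weight $w_{kab}(p_j)$ by $w_{kab}(p_i)$. This changes level $k$ by at most $C2^{-k}\cdot M_i\cdot2^kM_i$. Therefore
\begin{equation}\label{eq:vij}
v_{ij}=q_{ij}-Qp_{ij}+\sum_{k,a,b}w_{kab}(p_i)\,W_{kab}(q_{ij}-Q_{k,a}p_{ij})+O(NM_i^2).
\end{equation}
Every orthogonal matrix $U$ satisfies $\tfrac12(U^T-U)=I-U-\tfrac12(I-U)^T(I-U)$. With \eqref{eq:terms}, this gives
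\[
W_{kab}Q_{k,a}=Q_{k,a}-Q_{k+1,b}+O(M_i^2).
\]
Let $\overline Q_k=\sum_a\chi_{k,a}(p_i)Q_{k,a}$, so that $\overline Q_N=Q$. Multiply \eqref{eq:vij} by $q_{ij}^T$. The terms $q_{ij}^TW_{kab}q_{ij}$ vanish because $W_{kab}$ is skew-symmetric, and the remaining sum telescopes:
\begin{align*}
q_{ij}^Tv_{ij}&=q_{ij}^T\Big(q_{ij}-\overline Q_Np_{ij}-\sum_{k=0}^{N-1}(\overline Q_k-\overline Q_{k+1})p_{ij}\Big)+O(NM_i^2)\\
&=\sum_a\chi_{0,a}(p_i)\,q_{ij}^T(q_{ij}-Q_{0,a}p_{ij})+O(NM_i^2).
\end{align*}
Apply \eqref{eq:naive} with $Q_{0,a}$ in place of $Q$. By \eqref{eq:terms} at $k=0$, we have $\|q_{ij}-Q_{0,a}p_{ij}\|\le CM_i$. Hence $|\epsilon_{ij}|\le CNM_i^2$, and \eqref{eq:max} gives both bounds in \eqref{eq:field}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $p$ be $\Lambda$-solid, and let $r\ge r_0$ and $\kappa\ge1$. There are constants $c,C>0$, depending only on $m,\Lambda,r,\kappa$, with the following property. Suppose that the profile is $\kappa$-balanced, that $\max k_{ij}\le\kappa\min k_{ij}$, and that the performance function satisfies
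\[
\rho(0)\le\frac{c}{\ln n}.
\]
Then, for every $q(0)\in\F(\rho(0))$ and every bounded piecewise continuous $\delta$, the closed loop \eqref{eq:dyn}, \eqref{eq:u} has these properties.
\begin{itemize}
\item[(a)] The solution exists for all $t\ge0$ and satisfies \eqref{eq:goal}, and the signals $\sigma_{ij}$ and $u$ are bounded.
\item[(b)] Every pair of agents, adjacent or not, satisfies $|\,\|q_{ij}(t)\|-d_{ij}|\le C\rho(t)\,d_{ij}$ for all $t\ge0$.
\item[(c)] If $\delta(t)\to0$ and $\dot\rho(t)\to0$, then $\|q_{ij}(t)\|\to d_{ij}$ for every pair.
\end{itemize}
\end{theorem}

\begin{proof}
Take $c\le\varepsilon_0$. Since $\ln n\ge1$, Lemmas~\ref{lem:fits} and~\ref{lem:field} apply throughout the funnel. We first show that the barrier terms cannot cancel, then bound a Lyapunov function along the maximal solution, and finally extend this solution to all times.

\emph{Phase I.} Fix $\rho\le\rho(0)$ and $q\in\F(\rho)$. Let $\underline k=\min k_{ij}$ and $Y=g^T\eta$. By \eqref{eq:sigma}, $\sigma_{ij}$ vanishes at $\eta_{ij}=0$, its derivative with respect to $\eta_{ij}$ is $\xi_{ij}/2$, and $\xi_{ij}\ge2/\rho$. Thus
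\begin{equation}\label{eq:glow}
g_{ij}\eta_{ij}\ge2\underline k\,\eta_{ij}^2/\rho^2 .
\end{equation}
If $|\eta_{ij}|\le\rho/(2\kappa)$, then $\xi_{ij}\le4\kappa/\rho$ between $0$ and $\eta_{ij}$, and so $|g_{ij}|\le8\kappa^3\underline k\,|\eta_{ij}|/\rho^2$. Otherwise $|g_{ij}|\le2\kappa\,g_{ij}\eta_{ij}/\rho$. We use the Euclidean bound in \eqref{eq:field} for the first group of edges and the maximum-norm bound for the second:
\[
|g^T\epsilon|\le\frac{8\kappa^3\underline k}{\rho^2}\|\eta\|\,\|\epsilon\|+\frac{2\kappa}{\rho}\,Y\|\epsilon\|_\infty\le C\kappa^3N\rho\,Y .
\]
The last step uses \eqref{eq:glow} and $\|\eta\|_\infty<\rho$. As $N\le C\ln n$, we can choose $c$ so that $|g^T\epsilon|\le Y/4$. Then $g^TRv\ge Y/4$. With $\overline v=CL\sqrt n\ge\|v\|$, we obtain
\begin{equation}\label{eq:grad}
\|R^Tg\|\ge\frac{Y}{4\overline v}.
\end{equation}

Next let $V=\frac12\sum_\E k_{ij}\sigma_{ij}^2$. The function $\xi_{ij}$ is convex in $\eta_{ij}$, is at least $2/\rho$, and is at most $2\kappa/\rho$ at zero. Between $0$ and $\eta_{ij}$ it is therefore at most $\kappa$ times its value at $\eta_{ij}$. This gives $|\sigma_{ij}|\le\kappa\xi_{ij}|\eta_{ij}|/2$, and hence
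\begin{equation}\label{eq:VY}
V\le\kappa Y/4 .
\end{equation}

\emph{Phase II.} On the set $\{(t,q):q\in\F(\rho(t))\}$, the closed loop is locally Lipschitz in $q$ and piecewise continuous in $t$. It has a unique maximal solution, defined on some $[0,t_{\max})$. Along this solution $\dot\eta=2R(u+\delta)$ and $\dot\sigma_{ij}=\frac12\xi_{ij}(\dot\eta_{ij}-\eta_{ij}\dot\rho/\rho)$. By Young's inequality, \eqref{eq:grad} and \eqref{eq:VY},
\begin{align}
\dot V&=-\|R^Tg\|^2+g^TR\,\delta+\frac{|\dot\rho|}{2\rho}Y
\le-\frac{Y^2}{32\overline v^2}+\frac{|\dot\rho|}{2\rho}Y+\frac12\|\delta\|^2\nonumber\\
&\le-\frac{V^2}{4\kappa^2\overline v^2}+\frac{4\overline v^2\dot\rho^2}{\rho_\infty^2}+\frac12\|\delta\|^2 .\label{eq:Vdot}
\end{align}
The last two terms are bounded, so $V$ is bounded independently of $t_{\max}$.

\emph{Phase III.} Each $\widehat\eta_{ij}$ thus stays in a compact subset of $(-\underline b_{ij},\overline b_{ij})$, and $g$, $u$ and $\dot q$ are bounded. If $t_{\max}$ were finite, the solution would remain in a compact subset of the domain of the vector field, which contradicts maximality. This proves (a). Part (b) follows from \eqref{eq:allpairs}. Under the hypotheses of (c), the last two terms of \eqref{eq:Vdot} tend to zero. Then $V\to0$ and $\eta\to0$, and \eqref{eq:allpairs} applies again.
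\end{proof}

\begin{remark}
Decrease $c$ so that $C\rho(0)\le1/2$ in (b). Then a sensor range of $3r/2$ maintains every edge, and no two agents of radius less than $1/(4\Lambda)$ ever collide. The collision guarantee in \cite{source} concerns neighbors only.
\end{remark}

\begin{remark}
The centroid maneuvering scheme of \cite{source} carries over. If one agent adds $nv_d(t)$ to its input, with $v_d$ bounded and piecewise continuous, this term can be absorbed in $\delta$, and (a) and (b) still hold. The inputs \eqref{eq:u} sum to zero. In the absence of other disturbances, the centroid therefore moves with velocity $v_d(t)$.
\end{remark}

\section{A Matching Limitation for All Controllers}\label{sec:limit}

The factor $N$ in Lemma~\ref{lem:field} arises because every scale contributes an error that is quadratic in $\eta$. We now show that these contributions can really add up.

The construction uses a square with its two diagonals. In the jammed configuration, six straight chains of agents run along these segments. The sides are too long and the diagonals are too short, so correcting the sides obstructs correcting the diagonals. Such errors are possible because one diagonal chain is wavy at many scales in the target, which makes it longer there than the distance between its ends.

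\subsection{A Corrugated Map}

For $T>0$, let $\Sigma_T\subset\R^2$ be the square with vertices $(\pm T,0)$ and $(0,\pm T)$.

\begin{lemma}\label{lem:map}
There are absolute constants $T_0$ and $C$ such that, for every $T\ge T_0$, there exist a number $\varepsilon\in[1/(C\ln T),\,C/\ln T]$ and a smooth family of diffeomorphisms $\Psi_\mu$ of $\R^2$, $0\le\mu\le1$, with the following properties. Write $\Gamma_\mu=I-\nabla\Psi_\mu^T\nabla\Psi_\mu$.
\begin{itemize}
\item[(a)] $\Psi_0$ is the identity, $\Psi_\mu(0)=0$, and $\|\Gamma_\mu\|\le20\varepsilon$ everywhere.
\item[(b)] The second derivatives of $\Psi_1$ are bounded by $CT^{-1/4}$.
\item[(c)] We have $\tau^T\Gamma_1\tau\ge\varepsilon$ along each side of $\Sigma_T$ and $\tau^T\Gamma_1\tau\le-\varepsilon$ along each diagonal, where $\tau$ is the unit tangent of that segment.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta\in(0,1/2)$ be a small absolute constant, to be fixed below. The constants in $O(\cdot)$ in this proof are absolute and independent of $\theta$, provided that $T$ is large in terms of $\theta$. Set
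\[
J=\Big\lfloor\frac{\ln T}{4\ln(1/\theta)}\Big\rfloor,\qquad
\ell_k=T^{1/4}\theta^{-k}\quad(1\le k\le J),\qquad
\varepsilon=\frac{16}{\theta^2J},\qquad\alpha=\theta\varepsilon .
\]
Then $\ell_J\le\sqrt T$ and $J\alpha^2=16\varepsilon$. Identify $(x,y)\in\R^2$ with $z=x+\ii y$.

\emph{Step 1: one corrugation.} Let $\varphi$ be a fixed smooth function that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Define
\[
G(z)=\ii\alpha\sin z-\frac{\alpha^2}{8}\sin2z,\qquad H_k(z)=z+\ell_k\,\varphi(y/\ell_k)\,G(z/\ell_k).
\]
The map $H_k-\mathrm{id}$ is $O(\alpha\ell_k)$, its first derivatives are $O(\alpha)$, and its second derivatives are $O(\alpha/\ell_k)$. In particular, $H_k$ is a diffeomorphism. Near the real axis it is holomorphic, and at a real point $x$ its Jacobian is multiplication by
\[
c_k(x)=1+\ii\alpha\cos(x/\ell_k)-\frac{\alpha^2}{4}\cos(2x/\ell_k).
\]
The identity $2\cos^2t=1+\cos2t$ gives $|c_k(x)|=1+\alpha^2/4+O(\alpha^4)$, uniformly in $x$. By the bound on second derivatives,
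\begin{equation}\label{eq:Hk}
\nabla H_k(x+\ii y)=c_k(x)+O(\alpha|y|/\ell_k)\qquad\text{for all }x,y .
\end{equation}

\emph{Step 2: all corrugations.} Let $H=H_J\circ\dots\circ H_1$, so that the finest scale acts first. Fix $z=x+\ii y$, and let $J_y$ be the number of indices $k$ with $\ell_k>|y|$. The first $J-J_y$ maps equal the identity near $z$. For every later index $k$, the preceding maps have displaced $z$ by
\[
O\Big(\alpha\sum_{j<k}\ell_j\Big)=O(\alpha\theta\ell_k).
\]
By \eqref{eq:Hk}, the $k$-th factor in the chain rule for $\nabla H(z)$ is a similarity of ratio $1+\alpha^2/4+O(\alpha^4)$, plus an error $O(\alpha|y|/\ell_k+\alpha^2\theta)$. These errors sum to $O(\alpha+J\alpha^2\theta)=O(\theta\varepsilon)$. Conjugation by a similarity preserves norms, so $\nabla H(z)$ is the product of the similarities times $I+O(\theta\varepsilon)$. For every unit vector $\tau$, it follows that
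\begin{equation}\label{eq:H}
\|\nabla H(z)\tau\|=1+\varepsilon\,\nu(y)+O(\theta\varepsilon),\qquad \nu(y)=4J_y/J .
\end{equation}
Here $0\le\nu\le4$, $\nu(0)=4$, and $\nu(y)=0$ for $|y|\ge\ell_J$.

\emph{Step 3: a background strain.} Let $\psi$ be a fixed smooth odd function with compactly supported derivative, such that $0\le\psi'\le1$ and $\psi'=1$ on $[-2,2]$. Define the diffeomorphism $Z=(Z_1,Z_2)$ by
\[
Z_1=(1-3\varepsilon)x,\qquad Z_2=(1+\varepsilon)y-10\varepsilon\sin^2\!\Big(\frac{\pi x}{2T}\Big)\,\ell_J\,\psi(y/\ell_J),
\]
and let $\Psi_1=H\circ Z$. The off-diagonal entry of $\nabla Z$ is $O(\varepsilon\ell_J/T)=O(\theta\varepsilon)$. By \eqref{eq:H}, every unit vector $\tau=(\tau_1,\tau_2)$ satisfies
\begin{equation}\label{eq:Gamma}
\tau^T\Gamma_1\tau=-2\varepsilon\beta+O(\theta\varepsilon),\qquad
\beta=\nu(Z_2)-3\tau_1^2+\Big[1-10\sin^2\!\Big(\frac{\pi x}{2T}\Big)\psi'(y/\ell_J)\Big]\tau_2^2 .
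\end{equation}
Always $-9\le\beta\le5$.

Define $\Psi_\mu$ by replacing $\alpha$ with $\mu\alpha$ in $G$, and $\varepsilon$ with $\mu\varepsilon$ in $Z$. The same computation gives \eqref{eq:Gamma} for $\Gamma_\mu$, with the first term of $\beta$ multiplied by $\mu^2$ and the others by $\mu$. Now fix $\theta$ so that the error term is at most $\varepsilon$ in absolute value for all $\mu$. This proves (a).

Since $J\alpha=16/\theta$, every product of consecutive Jacobians $\nabla H_k$ is bounded by an absolute constant. The second derivatives of $Z$, and the sum over $k$ of those of $H_k$, are $O(T^{-1/4})$. The chain rule gives (b).

It remains to check the sign of $\beta$ on the six segments.
\begin{itemize}
\item On the horizontal diagonal, $Z_2=0$, so $\beta=4-3=1$.
\item On the vertical diagonal, $x=0$, so $\beta=\nu(Z_2)+1\ge1$.
\item On a side, $\tau_1^2=\tau_2^2=\frac12$, so $\beta=\nu(Z_2)-1-5\sin^2(\pi x/2T)\,\psi'(y/\ell_J)$. If $\nu(Z_2)=0$, then $\beta\le-1$. Otherwise $|y|\le2|Z_2|<2\ell_J$, so $\psi'=1$ and $|x|>T-2\sqrt T$. Then $\sin^2(\pi x/2T)\ge4/5$, and again $\beta\le4-1-4=-1$.
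\end{itemize}
With \eqref{eq:Gamma}, this proves (c).
\end{proof}

\subsection{A Jammed Configuration}

The agents of a general target do not lie on prescribed curves, and a compressed chain of single edges could buckle. We remove both difficulties by replacing each point of a chain with a weighted centroid of $m+1$ agents.

\begin{lemma}\label{lem:jam}
There are constants $n_0$ and $K\ge2$, depending only on $m,\Lambda,r$, such that the following holds for $n\ge n_0$. There exist a number $\varepsilon\in[1/(C\ln n),\,C/\ln n]$, a configuration $q^\circ$, and a subgraph $(\mathcal V^\circ,\E^\circ)$ of the sensing graph with $\E^\circ\neq\emptyset$, such that:
\begin{itemize}
\item[(a)] $p$ is joined to $q^\circ$ by a smooth path on which $\|\eta\|_\infty\le K\varepsilon$;
\item[(b)] the subgraph is infinitesimally rigid at $q^\circ$;
\item[(c)] the subgraph has a self-stress $\omega$ at $q^\circ$ with $\sgn(\omega_{ij})\,\eta_{ij}(q^\circ)\ge\varepsilon$ for every $(i,j)\in\E^\circ$.
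\end{itemize}
\end{lemma}

\begin{proof}
In this proof, the constants in $O(\cdot)$ depend only on $m$. Let $S=S(m)$ be a large constant, to be fixed below, and let $T$ be the largest multiple of $S$ with $T\le L/4$. Take $\varepsilon$ and $\Psi_\mu$ from Lemma~\ref{lem:map}, and extend $\Psi_\mu$ to $\R^m$ by the identity in the other coordinates. For large $n$, the number $\varepsilon$ has the stated order. Integrating the Jacobians of $\Psi_\mu$ and $\Psi_\mu^{-1}$ along segments gives
\begin{equation}\label{eq:bilip}
(1-20\varepsilon)\|x-x'\|^2\le\|\Psi_\mu(x)-\Psi_\mu(x')\|^2\le(1+20\varepsilon)\|x-x'\|^2 .
\end{equation}
Put $z_i=\Psi_1^{-1}(p_i)$.

\emph{Step 1: a stressed skeleton.} Divide the diagonals of $\Sigma_T$ into links of length $S$, and the sides into links of length $S/\sqrt2$. Call the division points $x_a$. They are at least $S/\sqrt2$ apart. Give a link $ab$ the weight $\varpi_{ab}=1$ on a side and $\varpi_{ab}=-1$ on a diagonal. Then
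\begin{equation}\label{eq:equil}
\sum_b\varpi_{ab}(x_b-x_a)=0\qquad\text{for every }a .
\end{equation}
Indeed, at the vertex $(T,0)$ the sum is $(S,0)+(-\frac S2,\frac S2)+(-\frac S2,-\frac S2)$. The other vertices are symmetric, and at all remaining points the links cancel in opposite pairs. The total weight $w_a=\sum_b\varpi_{ab}$ equals $1$ at the vertices, $2$ inside the sides, $-4$ at the center and $-2$ elsewhere on the diagonals. It is never zero.

\emph{Step 2: clusters.} For large $n$, $\Psi_1$ maps $B(x_a,3m)$ into $B(0,L)\subset\Omega$. By \eqref{eq:bilip}, every point of $B(x_a,3m)$ is then within distance $2$ of some $z_i$. Lemma~\ref{lem:simplex}(a) provides a set $\mathcal V_a$ of $m+1$ agents whose points $z_i$ lie in $B(x_a,3m+2)$ and have $B(x_a,1)$ in their convex hull. For large $S$ these clusters are disjoint. Write
\[
x_a=\sum_{i\in\mathcal V_a}\lambda_iz_i,\qquad\lambda_i>0,\qquad\sum_{i\in\mathcal V_a}\lambda_i=1 .
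\]
Let $\mathcal V^\circ=\bigcup_a\mathcal V_a$, and let $\E^\circ$ consist of all pairs within $\mathcal V_a\cup\mathcal V_b$, over all links $ab$. These pairs belong to $\E$ provided that $r_0\ge2(S+6m+4)$. This is the second requirement on $r_0$. Define
\[
q_i^\circ=z_i-20\varepsilon\sgn(w_a)(z_i-x_a)\quad\text{for }i\in\mathcal V_a,\qquad q_i^\circ=z_i\quad\text{for }i\notin\mathcal V^\circ .
\]
Each cluster is slightly dilated or contracted about $x_a$, which remains its weighted centroid.

By \eqref{eq:bilip}, the path $\mu\mapsto\mathrm{col}\big(\Psi_\mu^{-1}(p_i)+\mu(q_i^\circ-z_i)\big)$ satisfies (a). Each link carries a complete graph, adjacent links share a nondegenerate simplex, and the skeleton is connected. This proves (b).

\emph{Step 3: the self-stress.} For any configuration $y$, let $\overline y_a=\sum_{i\in\mathcal V_a}\lambda_iy_i$. Expanding squares gives
\[
\|\overline y_a-\overline y_b\|^2=\sum_{i\in\mathcal V_a,\ j\in\mathcal V_b}\lambda_i\lambda_j\|y_{ij}\|^2-\sum_{\{i,j\}\subset\mathcal V_a}\lambda_i\lambda_j\|y_{ij}\|^2-\sum_{\{i,j\}\subset\mathcal V_b}\lambda_i\lambda_j\|y_{ij}\|^2 .
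\]
Summing over the links, we get $\sum_{ab}\varpi_{ab}\|\overline y_a-\overline y_b\|^2=\sum_{\E^\circ}\omega_{ij}\|y_{ij}\|^2$, where
\[
\omega_{ij}=\varpi_{ab}\lambda_i\lambda_j\quad(i\in\mathcal V_a,\ j\in\mathcal V_b,\ a\ne b),\qquad
\omega_{ij}=-w_a\lambda_i\lambda_j\quad(i,j\in\mathcal V_a).
\]
By \eqref{eq:equil}, this function of $y$ is critical at $q^\circ$. Thus $\omega$ is a self-stress, and none of its entries is zero.

\emph{Step 4: the signs.} Let $i,j\in\mathcal V_a$ be distinct. Then $\|z_{ij}\|\ge2$, because the simplex is fat. By \eqref{eq:bilip}, for large $n$,
\[
-\sgn(w_a)\,\eta_{ij}(q^\circ)\ge(40\varepsilon-400\varepsilon^2-20\varepsilon)\|z_{ij}\|^2\ge\varepsilon .
\]
Now let $i\in\mathcal V_a$ and $j\in\mathcal V_b$ for a link $ab$. Then $z_{ij}=x_a-x_b+O(1)$ and $q^\circ_{ij}=z_{ij}+O(\varepsilon)$. By Lemma~\ref{lem:map}(b), $p_{ij}=\nabla\Psi_1(x_a)z_{ij}+O(S^2T^{-1/4})$. Hence
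\[
\eta_{ij}(q^\circ)=(x_a-x_b)^T\Gamma_1(x_a)(x_a-x_b)+O(\varepsilon S)+O(S^3T^{-1/4}).
\]
By Lemma~\ref{lem:map}(c), the first term has the sign of $\varpi_{ab}$ and magnitude at least $\varepsilon S^2/2$. Fix $S=S(m)$ so large that this exceeds the second term by $2\varepsilon$. Then take $n_0$ so large that the third term is at most $\varepsilon$ in absolute value. This gives $\varpi_{ab}\,\eta_{ij}(q^\circ)\ge\varepsilon$ and proves (c).
\end{proof}

\subsection{Optimality of the Width}

\begin{theorem}\label{th:lock}
Let $p$ be $\Lambda$-solid and $r\ge r_0$. There are constants $\kappa_0,n_0,C$, depending only on $m,\Lambda,r$, with the following property. If $n\ge n_0$, then there exist a $\kappa_0$-balanced profile, a configuration $q^\circ$ and numbers
\[
\frac1{C\ln n}\le\rho_c<\rho_1\le\frac C{\ln n}
\]
such that the following holds for every performance function with $\rho_\infty<\rho_c$.
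\begin{itemize}
\item[(a)] If $\rho_c<\rho(0)\le\rho_1$, then $q^\circ\in\F(\rho(0))$, but no continuous motion that starts at $q^\circ$, or sufficiently near it, satisfies \eqref{eq:goal}.
\item[(b)] Let $\rho(0)\ge C/\ln n$. Let $u(t,q)$ be any feedback that is continuous on $\{(t,q):q\in\F(\rho(t))\}$ and locally Lipschitz in $q$, such as \eqref{eq:u} with any gains. Then there is a bounded piecewise continuous disturbance, vanishing after a finite time, for which the solution starting at the exact target $q(0)=p$ does not satisfy \eqref{eq:goal}.
\end{itemize}
\end{theorem}

\begin{proof}
Use the objects of Lemma~\ref{lem:jam}, and set $\kappa_0=K$ and $\rho_c=K\varepsilon$. For $(i,j)\in\E^\circ$, let
\[
\overline b_{ij}=\eta_{ij}(q^\circ)/\rho_c\quad\text{if }\omega_{ij}>0,\qquad
\underline b_{ij}=-\eta_{ij}(q^\circ)/\rho_c\quad\text{if }\omega_{ij}<0 .
\]
Set all other entries of the profile to $1$. The profile is $\kappa_0$-balanced, and $q^\circ\in\F(\rho)$ for every $\rho>\rho_c$.

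(a) In this part, the constants $C_1,C_2,C_3$ may depend on the whole formation. Define the continuous function
\[
\zeta(y)=\min_\gamma\Big(\sum_{i\in\mathcal V^\circ}\|\gamma(y_i)-q_i^\circ\|^2\Big)^{1/2},
\]
where the minimum is over all isometries. Let $s\ge0$ and $y\in\F(\rho_c+s)$. For a minimizing $\gamma$, put $v_i=\gamma(y_i)-q_i^\circ$ for $i\in\mathcal V^\circ$, so that $\|v\|=\zeta:=\zeta(y)$. By minimality, $v$ is orthogonal to the velocity fields of rigid motions at $q^\circ$. If $R^\circ$ is the rigidity matrix of the subgraph at $q^\circ$, then Lemma~\ref{lem:jam}(b) gives $\zeta\le C_1\|R^\circ v\|$.

For $(i,j)\in\E^\circ$, let
\[
\Delta_{ij}=\eta_{ij}(y)-\eta_{ij}(q^\circ)=2(R^\circ v)_{ij}+\|v_{ij}\|^2 .
\]
The choice of the profile and the self-stress property give, respectively,
\begin{equation}\label{eq:lock}
\sgn(\omega_{ij})\Delta_{ij}<s,\qquad
\sum_{\E^\circ}\omega_{ij}\Delta_{ij}=\sum_{\E^\circ}\omega_{ij}\|v_{ij}\|^2\ge-C_2\zeta^2 .
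\end{equation}
The terms $\omega_{ij}\Delta_{ij}$ are thus bounded above individually, and their sum is bounded below. Since no $\omega_{ij}$ vanishes, every $|\Delta_{ij}|$ is at most a constant times $s+\zeta^2$. So is $\|R^\circ v\|$, and we obtain $\zeta\le C_3(s+\zeta^2)$. With $\zeta_0=1/(2C_3)$, this shows that
\begin{equation}\label{eq:trap}
y\in\F(\rho_c+s)\ \text{ and }\ \zeta(y)\le\zeta_0\qquad\Longrightarrow\qquad\zeta(y)\le2C_3s .
\end{equation}

Choose $\rho_1\in(\rho_c,2\rho_c]$ with $2C_3(\rho_1-\rho_c)<\zeta_0$. Suppose that a continuous motion with $\zeta(q(0))<\zeta_0$ satisfies \eqref{eq:goal}. It stays in $\F(\rho_1)$, so by \eqref{eq:trap} the value $\zeta(q(t))$ never reaches $\zeta_0$. At some time, $\rho(t)=\rho_c$. Then \eqref{eq:trap} with $s=0$ gives $\zeta(q(t))=0$, and so all $\Delta_{ij}$ vanish. This contradicts the strict inequality in \eqref{eq:lock}.

(b) Choose $C$ so that $C/\ln n>K^2\varepsilon$, and note that $K^2\varepsilon\ge\rho_1$. Pick $t_0>0$ with $\rho(t_0)>K^2\varepsilon$, and $t_1>t_0$ with $\rho(t_1)=\rho_1$. Let $y(t)$ traverse the path of Lemma~\ref{lem:jam}(a) during $[0,t_0]$ and rest at $q^\circ$ during $[t_0,t_1]$. On $[0,t_0]$ every bound of the funnel exceeds $K\varepsilon$, so $y(t)\in\F(\rho(t))$ on all of $[0,t_1]$.

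Set $\delta(t)=\dot y(t)-u(t,y(t))$ on $[0,t_1]$, and $\delta=0$ afterwards. This disturbance is bounded and piecewise continuous. By uniqueness of solutions, $q(t_1)=q^\circ$. Part (a), applied from time $t_1$, completes the proof.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lock}(a) together determine the critical width.

\begin{corollary}
Let $r\ge r_0$ and $\kappa\ge\kappa_0$. There are constants $c,C>0$, depending only on $m,\Lambda,r,\kappa$, such that every $\Lambda$-solid formation of $n\ge n_0$ agents satisfies
\[
\frac{c}{\ln n}\le\rho^*(p,\kappa)\le\frac{C}{\ln n}.
\]
The lower bound is achieved by the decentralized law \eqref{eq:u} with equal gains, even under bounded disturbances.
\end{corollary}

\begin{remark}\label{rem:hazards}
A small width that does not depend on $n$ already excludes incorrect shapes, by \eqref{eq:allpairs}. It also guarantees infinitesimal rigidity, because the complete subgraphs in Step~1 of Lemma~\ref{lem:fits} then overlap in nondegenerate simplices. For large $n$, both properties hold throughout the funnel of Theorem~\ref{th:lock}(a). Preserving infinitesimal rigidity, which is what the analysis in \cite{source} needs for minimally rigid graphs, is therefore not enough for redundant ones.
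\end{remark}

\section{Conclusion}\label{sec:concl}

For large solid formations with a fixed, sufficiently large sensing radius, and with edge bounds that may differ by a fixed, sufficiently large factor, the critical funnel width has order $1/\ln n$. Below a constant multiple of this width, the decentralized prescribed performance law succeeds from every initial condition in the funnel and under every bounded disturbance. At a larger multiple, some funnels contain configurations from which no controller can recover. In this sense, decentralization costs only a constant factor in the width.

These are scaling results. The constants have not been optimized, the value of $n_0$ produced by the proof is very large, and the bound on the input depends on $n$ and on the disturbance. Theorem~\ref{th:main} covers identical bounds on all edges, but Theorem~\ref{th:lock} uses unequal ones. Whether identical bounds allow a width that is independent of $n$ remains open.

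\end{document}
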